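\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\textbf{The resource cost of persistent activity in an astrocyte--neural field}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the astrocyte--neural field of Palmer, Cihak, Avitabile and Kilpatrick, synapses and diffusively coupled astrocytes share a conserved resource. We ask how small its mean density $R$ can be if activity is to last forever. For cosine connectivity and a Heaviside rate with threshold $\theta\in(0,1)$, we determine the least budget, optimized over the depletion rate, to within $0.3\%$. If $R\le0.997\,\theta$, every solution falls silent in finite time, for all positive exchange rates and diffusion coefficients. If $\theta<R<1$ and depletion is sufficiently weak, a traveling bump exists. Stationary bumps require $R>1/2$, however small $\theta$ is. For $R<1/2$, activity must move or die, and we bound the time it can spend near one position. In that regime an open set of initial states rotates forever, provided the threshold is small enough and diffusion is strong enough.

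\medskip\noindent\textbf{Relevance to Life Sciences.} In this model, sharing resources has a price. Silent synapses absorb what astrocytes deliver and return it only when they fire. A shortage can therefore destroy the storage of a position while leaving self-sustained firing possible.

\medskip\noindent\textbf{Mathematical Content.} Extinction follows from an exact dissipation identity valid for every firing pattern. Traveling bumps are constructed by a fixed point argument. Robust rotation follows from a sign-preserving angular momentum in the limit of zero threshold and infinite diffusion.
\end{abstract}

\section{Introduction}

A cortical circuit can retain a continuous variable in the position of a localized bump of firing~\cite{Wimmer}. Neural fields explain such bumps as a balance of recurrent excitation and lateral inhibition~\cite{Amari}. Synaptic depression can disturb this balance, destabilizing bumps and producing rotating states and traveling pulses~\cite{York,KBa,KBb,Fung}. In these models each synapse recovers from an unlimited supply, so there is no total budget to exhaust.

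Real synapses depend on astrocytes, which exchange metabolites through gap junctions~\cite{Giaume}. Virkar et al.~\cite{Virkar} showed that glial transport of a consumed resource can prevent runaway potentiation in a network model. Palmer et al.~\cite{Palmer}, whose model we use, coupled a neural field to a \emph{conserved} resource that diffuses through astrocytes. They constructed stationary bumps and studied their drift instabilities with an Evans function. They set the mean resource density $R$ to one, regarding this as a normalization without effect on existence or stability. However, the capacity of a synapse already fixes the unit of resource. Thus $R$ is a true parameter, and $R=1$ is the case in which the supply could fill every synapse at once.

We ask how much resource persistent activity needs. For cosine connectivity and a Heaviside rate with threshold $\theta\in(0,1)$, let $R_{\min}$ be the infimum of the budgets at which some solution, of any form, stays active forever. Our main result (Theorems~\ref{thm:ext} and~\ref{thm:travel}) is that for every replenishment rate $\gamma>0$ and diffusion coefficient $D>0$,
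\begin{equation}\label{eq:main}
0.997\,\theta\ \le\ \inf_{\beta>0}R_{\min}\ \le\ \theta ,
\end{equation}
where $\beta$ is the depletion rate. For fixed $\beta,\gamma,D$, the budget $R_{\min}$ is of order $\theta$ as $\theta\to0$. A stationary bump needs $R>1/2$, so holding a position can cost arbitrarily many times more than staying active. For $R<1/2$, every persistent solution keeps moving (Theorem~\ref{thm:hold}). If in addition $\theta$ is small and $D$ is large, such solutions arise from an open set of initial states (Theorem~\ref{thm:robust}). We know of no earlier bound on the budget of arbitrary time-dependent solutions of this model.

\section{Astrocyte-neural field model with a variable budget}

On the ring $x\in\mathbb R/2\pi\mathbb Z$, the activity $u$, synaptic resource $q$ and astrocytic resource $a$ obey~\cite{Palmer}
\begin{equation}\label{eq:model}
\begin{aligned}
u_t&=-u+\int w(x-y)\,q(y,t)f(y,t)\,dy,\\
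q_t&=\gamma a(1-q)-\beta fq,\\
a_t&=\beta fq-\gamma a(1-q)+Da_{xx},
\end{aligned}
\end{equation}
with $\beta,\gamma,D>0$. Integrals without limits are over the ring, and a bar denotes a spatial mean. The \emph{budget} $R=\bar q+\bar a>0$ is conserved. Except in Section~\ref{sec:general}, we take $w=\cos$ and $f=H(u-\theta)$ with $0<\theta<1$.

Initial data have $u_0$ continuous, $q_0$ measurable with values in $[0,1]$, and $a_0$ bounded, measurable and nonnegative. The inequalities $0\le q\le1$ and $a\ge0$ are preserved. We use mild solutions, and allow $f$ to take any measurable values in $[0,1]$ where $u=\theta$. Global solutions of this kind are obtained by smoothing $H$: along a subsequence, $u$ and $a$ converge uniformly on bounded time intervals, while $q$ and $fq$ converge weakly. Our results apply to every such solution, so we do not need uniqueness.

A solution is \emph{persistent} if $\max_xu(x,t)\ge\theta$ for all $t\ge0$. Otherwise $f$ vanishes after a finite time, $u$ decays exponentially, and we say the solution \emph{goes extinct}.

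Let $z=\rho e^{iX}=\pi^{-1}\int e^{ix}u\,dx$. Then
\begin{equation}\label{eq:z}
u=\rho\cos(x-X)+e^{-t}u_0^\perp(x),\qquad \dot z=-z+\int e^{iy}fq\,dy,
\end{equation}
where $u_0^\perp$ is $u_0$ with its first harmonic removed. While $\rho>0$, we take $X$ continuous and real valued, and
\begin{equation}\label{eq:polar}
\dot\rho=-\rho+C,\qquad \rho\dot X=S,\qquad C+iS:=\int e^{i(y-X)}fq\,dy .
\end{equation}
Since $0\le fq\le1$, we have $C\le2$ and $\|u(\cdot,t)\|_\infty\le\max\{2,\|u_0\|_\infty\}$.

\section{The cost of holding a position}

\subsection{Stationary bump solutions}

We repeat the construction of~\cite{Palmer} with $R$ left free. In a persistent stationary state, adding the resource equations shows that $a$ is a constant $A_0$. By \eqref{eq:z}, the active set is an arc of half-width $\Delta\in(0,\pi/2)$. The constant $A_0$ is positive because $fq\not\equiv0$. Hence $q=1$ off the arc and $q=c_0=\gamma A_0/(\beta+\gamma A_0)$ on it. The threshold and conservation conditions read
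\begin{equation}\label{eq:stat}
\theta=c_0\sin2\Delta,\qquad
R=1-\frac\Delta\pi(1-c_0)+\frac{\beta c_0}{\gamma(1-c_0)}>\frac12 .
\end{equation}
More than half of the ring is silent, and the budget must fill all of its synapses.

\subsection{A bound on the holding time}

The same obstruction applies to time-dependent solutions.

\begin{lemma}\label{lem:sink}
Suppose $f=0$ on $\Omega\times[t_1,t_2]$, where $|\Omega|=2\pi\sigma$ and $\sigma>R$. Then
\[
\int_{t_1}^{t_2}\!\!\int fq\,dx\,dt\le E(\sigma):=\frac{2\pi}\beta\left(R+\log\frac\sigma{\sigma-R}+\frac{\pi^2\gamma R}D\right).
\]
\end{lemma}

\begin{proof}
Set $I(x)=\int_{t_1}^{t_2}a\,dt$ and $r_j=(q+a)(\cdot,t_j)$, so that $DI''=r_2-r_1$. The periodic function $\Gamma(x)=(\pi-|x|)^2/(4\pi)$, $|x|\le\pi$, satisfies $\Gamma''=1/(2\pi)-\delta(x)$. Thus $I$ differs from $\Gamma*(r_1-r_2)/D$ by a constant. Each $r_j$ is nonnegative with integral $2\pi R$, and $0\le\Gamma\le\pi/4$. Therefore
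\[
\max I-\min I\le\pi^2R/D .
\]
On $\Omega$ we have $1-q(x,t_2)\le e^{-\gamma I(x)}$. Conservation gives $\sigma(1-e^{-\gamma\min I})\le R$, that is, $\gamma\min I\le\log[\sigma/(\sigma-R)]$. Finally, integrating the $q$ equation gives $\beta\iint fq\le2\pi R+2\pi\gamma\max I$.
\end{proof}

\begin{theorem}\label{thm:hold}
Let $R<1/2$ and $0\le\ell<\pi(1-2R)$. Consider a persistent solution and a time $t_1$ with $e^{-t_1}\|u_0^\perp\|_\infty<\theta$. If $X$ stays in an interval of length $\ell$ during $[t_1,t_2]$, then
\[
t_2-t_1\le\frac1\theta\left[\max\{2,\|u_0\|_\infty\}+E\Big(\frac{\pi-\ell}{2\pi}\Big)\right].
\]
In particular, every solution that is even in $x$ goes extinct.
\end{theorem}

\begin{proof}
For $t\ge t_1$, persistence forces $\rho>0$, and points with $\cos(x-X)\le0$ are silent. An arc of length $\pi-\ell>2\pi R$ is therefore silent throughout $[t_1,t_2]$. Integrate
\[
\theta\le\max_xu(x,t)\le e^{-(t-t_1)}\|u(\cdot,t_1)\|_\infty+\int_{t_1}^te^{-(t-s)}\int fq\,dx\,ds
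\]
over $[t_1,t_2]$ and apply Lemma~\ref{lem:sink}. For an even persistent solution, $z$ would be real and eventually nonzero. Then $X$ would be eventually constant, contradicting the bound.
\end{proof}

\section{Extinction below a critical budget}

\subsection{A dissipation identity}

A moving bump can recover resource stored in silent synapses. A lower bound on $R_{\min}$ must therefore cover every possible schedule of firing. Let $\Phi(\cdot,t)$ be the periodic antiderivative of $q+a-R$ with mean zero, and define
\[
V(t)=\frac12\int(q-R)^2dx+\frac{\gamma(1-R)}{2D}\int\Phi^2dx .
\]
The second term is the $H^{-1}$ energy behind the duality estimates for reaction--diffusion systems with control of mass~\cite{Pierre}. Lyapunov functionals for certain autonomous mass-conserving systems appear in~\cite{Latos}. Here the weights are chosen so that the cross terms form a square, whatever $f$ is.

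\begin{lemma}\label{lem:V}
For any bounded measurable $f\ge0$, the resource equations imply
\begin{equation}\label{eq:V}
\dot V=-\beta\int fq(q-R)\,dx-\gamma\int a(q-R)^2dx-\gamma(1-R)\int a^2dx .
\end{equation}
Consequently, if $R\le1$, then for every $T>0$,
\begin{equation}\label{eq:budget}
\int_0^T\!\!\int fq(q-R)\,dx\,dt\le V(0)/\beta .
\end{equation}
\end{lemma}

\begin{proof}
Parabolic regularity gives $a\in L^2(0,T;H^1)$. Since $\Phi_t=Da_x$,
\[
\frac d{dt}\frac1{2D}\int\Phi^2=-\int a(q-R)-\int a^2 .
\]
Also,
\[
\frac d{dt}\frac12\int(q-R)^2=\gamma\int a(1-q)(q-R)-\beta\int fq(q-R).
\]
Multiply the first identity by $\gamma(1-R)$ and add the second, using $(1-q)-(1-R)=-(q-R)$. This gives \eqref{eq:V}. For $R\le1$ we have $V\ge0$, and \eqref{eq:budget} follows.
\end{proof}

Thus, when transmission continues indefinitely, the long-run average of $q$ weighted by synaptic output $fq$ is at most $R$. No firing schedule can keep the synapses in use better supplied, on average, than the ring as a whole.

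\subsection{Cosine connectivity}

For $0<h<\pi/2$, set
\[
J(h)=\int_{-h}^h\cos^2y\,dy,\qquad m(h)=\sin h+\sqrt{hJ(h)/2},\qquad \kappa=\sup_h\,m(h)\cos h .
\]
Appendix~\ref{app:kappa} shows that $\kappa<1.003$.

\begin{theorem}\label{thm:ext}
If $R\le0.997\,\theta$, then for all $\beta,\gamma,D>0$ every solution goes extinct.
\end{theorem}

\begin{proof}
Suppose a solution is persistent. Since $\kappa R<\theta$, we may fix $\theta'\in(\kappa R,\theta)$. For large $t$ we have $e^{-t}\|u_0^\perp\|_\infty\le(\theta-\theta')/2$. Then $\rho>\theta'$, and $f$ vanishes outside the arc $|x-X|\le h$, where $h=\arccos(\theta'/\rho)$.

Put $g=R\sqrt{2h/J(h)}$. This is a continuous function of $\rho$ with values in $[R,\sqrt2R]$, because $h\le J\le2h$. With $y=x-X$, completing the square gives
\[
q(q-R)-gq\cos y\ge-\tfrac14(R+g\cos y)^2 .
\]
Multiply by $f\in[0,1]$ and integrate. Since $2hR^2=g^2J$,
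\[
\int fq(q-R)\,dx-gC\ge-\tfrac14\left(2hR^2+4Rg\sin h+g^2J\right)=-gR\,m(h).
\]
Now $C=\dot\rho+\rho$ and $m(h)\le\kappa/\cos h=\kappa\rho/\theta'$. Hence
\[
\int fq(q-R)\,dx\ \ge\ g(\rho)\dot\rho+g\rho\Big(1-\frac{\kappa R}{\theta'}\Big)\ \ge\ g(\rho)\dot\rho+R(\theta'-\kappa R).
\]
The time integral of $g(\rho)\dot\rho$ is bounded, because $\rho$ is bounded. The left side of \eqref{eq:budget} therefore tends to $+\infty$, a contradiction.
\end{proof}

The hypothesis $D>0$ is essential. For $D=0$ there are stationary bumps with $q=a=0$ off the active arc and
\[
\Delta=\tfrac12\arcsin(\theta/c_0),\qquad R=\frac\Delta\pi\Big(c_0+\frac{\beta c_0}{\gamma(1-c_0)}\Big),\qquad\theta<c_0<1.
\]
Letting $\beta\to0$ and then $c_0\to1$ gives budgets tending to $\arcsin(\theta)/(2\pi)<\theta/4$.

\subsection{General kernels and firing rates}\label{sec:general}

Write $s_+=\max\{s,0\}$.

\begin{proposition}\label{prop:general}
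Let $w$ be continuous and $W=\int w_+$. Let $f=f(u)$ be bounded and measurable, with $0\le f(u)\le Lu_+$. If $R\le1$ and $RLW<1$, then every solution satisfies $\|u(\cdot,t)\|_\infty\to0$.
\end{proposition}

\begin{proof}
Let $\iint$ denote integration over the ring and over $[0,T]$. The activity equation gives $\iint u_+\le\int(u_0)_++W\iint fq$. Since $q(q-R)\ge R(q-R)$, inequality \eqref{eq:budget} gives
\[
\iint fq\le RL\iint u_++\frac{V(0)}{\beta R}.
\]
Together these bound $\iint fq$ independently of $T$. The input to the activity equation is then integrable in time in the supremum norm, so $u\to0$ uniformly.
\end{proof}

This bound is exact for $w\ge0$ and $f=H(u-\theta)$, where $L=1/\theta$. Indeed, let $\theta/W<R\le1$, and let $c_0\in(0,R)$ solve $\gamma(R-c_0)(1-c_0)=\beta c_0$. Then $c_0\to R$ as $\beta\to0$, so $(u,q,a)=(Wc_0,c_0,R-c_0)$ is an active uniform state for small $\beta$.

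\section{Construction of traveling bump solutions}

A \emph{traveling bump} is a solution $(u,q,a)=(\rho\cos\xi,Q(\xi),A(\xi))$ with $\xi=x-ct$, $c>0$ and $\rho>\theta$. Its half-width $h$ satisfies $\rho\cos h=\theta$.

\begin{theorem}\label{thm:travel}
Fix $\gamma,D>0$.
\begin{enumerate}
\item[(a)] If $\theta<R<1$, a traveling bump with budget $R$ exists for all sufficiently small $\beta$. As $\beta\to0$, its half-width tends to the root $h_0\in(\pi/4,\pi/2)$ of $R\sin2h_0=\theta$, and $c/\sqrt\beta\to s_*(h_0)$, where
\[
s_*(h)^2=\frac{\sinh(\mu(\pi-h))}{\mu\sinh(\mu\pi)\sin h}\int_0^h\sin\xi\,\sinh(\mu\xi)\,d\xi,\qquad \mu=\sqrt{\frac{\gamma(1-R)}D}.
\]
\item[(b)] For every $\beta>0$ and $R_0\in(0,1/2)$ there is $K=K(\beta,\gamma,D,R_0)$ such that a traveling bump with budget $R$ exists whenever $K\theta\le R\le R_0$.
\end{enumerate}
\end{theorem}

Part (a) and Theorem~\ref{thm:ext} give \eqref{eq:main}. Part (b) gives $R_{\min}\le K\theta$ for small $\theta$ at any fixed rates.

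\subsection{Reduction to sign conditions}

Let $R<1$ and let $\chi$ be the indicator of $|\xi|<h$. A \emph{profile} for $(c,h)$ is a periodic solution of
\begin{equation}\label{eq:profile}
cQ'=\beta\chi Q-\gamma A(1-Q),\qquad DA'=c(R-Q-A),
\end{equation}
with $0\le Q\le1$ and $A\ge0$. A profile solves the resource equations in the moving frame, and periodicity gives $\bar Q+\bar A=R$. Set $C+iS=\int_{-h}^he^{i\xi}Q\,d\xi$. By \eqref{eq:polar}, the profile yields a traveling bump with $\rho=C$ if
\begin{equation}\label{eq:self}
S=cC,\qquad C\cos h=\theta .
\end{equation}
We solve these conditions with a Schauder version of the Poincar\'e--Miranda argument.

\begin{lemma}\label{lem:fixed}
Let $0<c_1<c_2$. Suppose that every profile with $(c,h)\in[c_1,c_2]\times[\pi/4,\pi/2]$ satisfies
\[
S>cC\ \text{ if }c=c_1,\qquad S<cC\ \text{ if }c=c_2,\qquad C\cos h>\theta\ \text{ if }h=\pi/4 .
\]
Then there is a traveling bump with $(c,h)$ in the interior of this rectangle.
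\end{lemma}

\begin{proof}
Given $(c,h)$ in the rectangle and a continuous periodic $A$ with $|A|\le1$, define
\begin{align*}
Q(\xi)&=\frac\gamma c\int_\xi^\infty A_+(s)\exp\Big(-\frac1c\int_\xi^s(\beta\chi+\gamma A_+)\Big)ds,\\
\tilde A(\xi)&=\frac cD\int_0^\infty e^{-cs/D}\big(R-Q(\xi-s)\big)\,ds .
\end{align*}
Both are periodic, with $0\le Q\le1$, $|\tilde A|\le1$ and $|\tilde A'|\le2c_2/D$. Let $(\tilde c,\tilde h)$ be the point of the rectangle nearest to $(c+S-cC,\ h+C\cos h-\theta)$. The map $(A,c,h)\mapsto(\tilde A,\tilde c,\tilde h)$ is continuous and compact, so it has a fixed point. There \eqref{eq:profile} holds with $A_+$ in place of $A$ in the first equation.

We claim that $A\ge0$. If $A\le0$ everywhere, then $Q=0$ and $A=R$, which is absurd. Any component of $\{A<0\}$ is therefore an interval with $A=0$ at its ends. On it, $DA''+cA'=-\beta\chi Q\le0$, contradicting the minimum principle.

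So $(Q,A)$ is a profile. The hypotheses exclude three sides of the rectangle. The side $h=\pi/2$ is excluded because $C\cos h-\theta<0$ there. At an interior fixed point, \eqref{eq:self} holds.
\end{proof}

\subsection{Weak depletion: proof of Theorem~\ref{thm:travel}(a)}

Choose $0<s_1<\min s_*$ and $s_2>\max s_*$, with extrema taken over $[\pi/4,\pi/2]$. Let $c=s\sqrt\beta$ with $s\in[s_1,s_2]$. The following estimates as $\beta\to0$ are uniform in $s$, $h$ and the profile.

Periodicity gives $\gamma\int A(1-Q)=\beta\int\chi Q\le\pi\beta$, so $\int|Q'|\le2\pi\beta/c=O(\sqrt\beta)$. Since $\bar Q\le R<1$, the factor $1-Q$ is bounded away from zero. Hence $\int A=O(\beta)$ and $Q=R+O(\sqrt\beta)$. The second equation of \eqref{eq:profile} now gives $\int|A'|=O(\beta)$, so $A=O(\beta)$ uniformly.

The bounded functions $b=c(Q-R)/\beta$ and $\alpha=A/\beta$ thus satisfy
\[
b'=R\chi-\gamma(1-R)\alpha+O(\sqrt\beta),\qquad D\alpha'=-b+O(\sqrt\beta).
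\]
The coefficient matrix has eigenvalues $\pm\mu$, so the periodic solution depends boundedly on the forcing. Therefore $b=b_0+O(\sqrt\beta)$, where $b_0$ is the periodic solution of $b_0''-\mu^2b_0=R\chi'$. It is odd and continuous, and its derivative jumps by $-R$ at $h$. Matching there gives
\[
b_0(\xi)=\frac{R\sinh(\mu(\pi-h))}{\mu\sinh(\mu\pi)}\sinh(\mu\xi),\qquad|\xi|\le h .
\]
It follows that
\[
S-cC=2R\sqrt\beta\,\sin h\,\Big(\frac{s_*(h)^2}s-s\Big)+O(\beta),\qquad C\cos h=R\sin2h+O(\sqrt\beta).
\]
Since $R>\theta$, Lemma~\ref{lem:fixed} applies with $c_j=s_j\sqrt\beta$ for small $\beta$. Substituting these expansions into \eqref{eq:self} gives the stated limits. \qed

\subsection{Arbitrary depletion: proof of Theorem~\ref{thm:travel}(b)}

Here all constants depend only on $\beta,\gamma,D,R_0$. Consider first a profile with $c\le1$. Since $A'\le cR/D$, the oscillation of $A$ is at most $2\pi Rc/D$. Put $\lambda=\gamma\min A/c$. The silent arc has length at least $\pi$, and on it $1-Q(2\pi-h-s)\le e^{-\lambda s}$. Hence
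\[
\int_0^\pi(1-e^{-\lambda s})\,ds\le2\pi R .
\]
The left side is concave in $\lambda$ and increases from $0$ to $\pi>2\pi R_0$, so $\lambda=O(R)$. Consequently
\[
A=O(Rc),\qquad C\le\int\chi Q=\frac\gamma\beta\int A(1-Q)=O(Rc).
\]
Multiply the first equation of \eqref{eq:profile} by $\sin\xi$ and integrate over $[-h,h]$:
\[
\beta S=c\sin h\,[Q(h)+Q(-h)]-cC+\gamma\int_{-h}^hA(1-Q)\sin\xi\,d\xi
\ge\gamma\int_{-h}^hA\sin\xi\,d\xi-O(Rc^2).
\]
Integration by parts and the second equation give
\[
\int_{-h}^hA\sin\xi\,d\xi=\frac cD\int_{-h}^h(R-Q-A)(\cos\xi-\cos h)\,d\xi
=\frac{2Rc}D(\sin h-h\cos h)+O(Rc^2).
\]
The factor $\sin h-h\cos h$ is positive on $[\pi/4,\pi/2]$, while $cC=O(Rc^2)$. Thus $S>cC$ at some small $c=c_1$ independent of $R$, $h$ and the profile.

Now let $c\ge c_1$. From $cQ'\le\beta\chi Q$ we get $\min Q\ge e^{-\pi\beta/c_1}\max Q$. Multiplying the second equation by $A$ and integrating gives $\int AQ\le R\int A$. So $\gamma(1-R)\int A\le\beta\int Q$, and $\bar Q\ge R/(1+2\beta/\gamma)$. Therefore
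\[
C\ge\delta R,\qquad\delta=\frac{\sqrt2\,e^{-\pi\beta/c_1}}{1+2\beta/\gamma}.
\]
Since $S\le2\pi R$, Lemma~\ref{lem:fixed} applies with any $c_2>\max\{c_1,2\pi/\delta\}$ and $K=2/\delta$. \qed

\section{Robustness of rotating activity}

For $R<1/2$, symmetric solutions die by Theorem~\ref{thm:hold}. We now show that asymmetry can save a solution even far from any traveling bump. For a state with $z\ne0$, define
\[
C_0+iS_0=\int_{-\pi/2}^{\pi/2}e^{iy}q(X+y)\,dy,\qquad P=\rho S_0 .
\]

\begin{theorem}\label{thm:robust}
Fix $\beta,\gamma,p>0$ and $0<R<1/2$. There is $\varepsilon>0$ with the following property. If $\theta\le\varepsilon$ and $D\ge1/\varepsilon$, then every solution with budget $R$ and
\[
\rho(0)\le2,\qquad\|u_0^\perp\|_\infty\le\varepsilon,\qquad P(0)\ge p
\]
is persistent, and $\dot X$ is bounded below by a positive constant.
\end{theorem}

Reflection gives the analogous result for $P(0)\le-p$. The data $u_0=\cos x$, $q_0=R(1+\sin x)$, $a_0=0$ have $P=\pi R/2$. For $p<\pi R/2$, the theorem thus covers a nonempty relatively open set of data with budget $R$.

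As in the theory of uniform persistence in population models~\cite{Smith}, we find a set to which a limiting system returns with room to spare, and then perturb. Constants in this section may depend on $\beta,\gamma,R$.

\subsection{Angular momentum in the limit $\theta=0$, $D=\infty$}

Let $\chi$ now be the indicator of $\cos(x-X)>0$, and put $k=\gamma(R-\bar q)$. The limiting system is
\begin{equation}\label{eq:limit}
\dot z=-z+\int e^{iy}\chi q\,dy,\qquad q_t=k(1-q)-\beta\chi q .
\end{equation}
We consider states with $0<\rho\le2$, $0\le q\le1$ and $k\ge0$. This set is invariant, the vector field is locally Lipschitz on it in $\mathbb C\times L^1$, and $\dot\rho\ge-\rho$. Solutions are therefore unique and global. Along them $C=C_0$ and $S=S_0\le1$, so $P=\rho^2\dot X\le\rho\le2$.

Suppose $P(0)>0$, and write $q_\pm(t)=q(X(t)\pm\pi/2,t)$. While $\dot X>0$, these are defined for almost every $t$, and differentiation over the moving arc gives
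\[
\dot C=2k-(\beta+k)C+\dot XS,\qquad \dot S=-(\beta+k)S+\dot X(q_++q_--C).
\]
For measurable $q$, the integrated forms follow from Fubini's theorem and the substitutions $x=X(t)\pm\pi/2$. Combining these equations with \eqref{eq:polar} yields
\[
\dot P=\Big(\frac{q_++q_-}\rho-1-\beta-k\Big)P .
\]
With $\Lambda=1+\beta+\gamma$, we obtain
\begin{equation}\label{eq:P}
\frac d{dt}\log P\ge-\Lambda+\frac{q_+}\rho,\qquad
\frac d{dt}\log\dot X\ge-\Lambda+\frac{q_+-2C}\rho .
\end{equation}
In particular $P$ stays positive, so the bump never reverses. Lemmas~\ref{lem:step}--\ref{lem:return} concern such solutions of \eqref{eq:limit}. They use two further facts, in which $\ell=\pi(1-2R)/2<\pi/2$ and $G=C_0+k$.

\begin{enumerate}
\item[(F1)] There is $M$ such that $\int\rho\,dt\le M$ over any time interval in which $X$ advances by at most $\ell$. Indeed, the proof of Lemma~\ref{lem:sink} applies with $a=k/\gamma$ and without the term in $D$, and $\int\rho\,dt\le2+\int C\,dt$. By Cauchy--Schwarz, an interval of this kind with length $\tau$ has $\int dt/\rho\ge\tau^2/M$.
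\item[(F2)] There is $b_*>0$ such that $\rho(s+1)\ge b_*G(s)$ and $q(\cdot,s+1)\ge b_*G(s)$ for all $s$. This follows by comparison from the cooperative linear inequalities
\[
\dot C\ge2k-\Lambda C,\qquad \dot k\ge\frac{\beta\gamma}{2\pi}C-\Lambda k,\qquad \dot\rho=C-\rho,\qquad q_t\ge k-\Lambda q .
\]
\end{enumerate}

\subsection{Recovery over a rotation}

Call a time $s$ \emph{$\delta$-ready} if $q(\cdot,s)\ge\delta>0$ on the arc of length $\ell$ just ahead of the leading edge $X(s)+\pi/2$.

\begin{lemma}\label{lem:step}
After a $\delta$-ready time, $X$ advances by $\ell$ in finite time, and $q_+\ge\delta$ until then. At some moment when the advance lies in $[\ell/3,\ell]$, we have $C\ge\omega(\delta)$, where $\omega(\delta)>0$ does not depend on the solution.
\end{lemma}

\begin{proof}
Sites ahead of the edge lose no resource before it reaches them, so $q_+\ge\delta$. By \eqref{eq:P} and (F1), $\log P$ gains at least $\delta\tau^2/M-\Lambda\tau$ in the first $\tau$ time units of the advance. Since $P\le2$, the advance ends.

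Let $s_1,s_2,s_3$ be the times at which the advance equals $\ell/3,2\ell/3,\ell$. We may assume $C\le\delta/4$ on $[s_1,s_3]$. For $s_1\le t-r\le t\le s_3$, \eqref{eq:P} and (F1) then give
\[
\dot X(t-r)\le\dot X(t)\,e^{\Lambda r-\delta r^2/(2M)}.
\]
Let $\tau_\delta$ be the integral of this exponential over $r>0$. For $t\in[s_2,s_3]$, integration gives $\ell/3\le\tau_\delta\dot X(t)$. Hence $s_3-s_2\le\tau_\delta$. The sites that entered the active arc during $[s_2,s_3]$ still have $q\ge\delta e^{-\beta\tau_\delta}$ at time $s_3$. Thus $C(s_3)\ge\delta e^{-\beta\tau_\delta}(1-\cos(\ell/3))$.
\end{proof}

\begin{lemma}\label{lem:lap}
There is $\eta_0>0$, independent of the solution, such that $G\ge2\eta_0$ at some moment of any time interval in which $X$ advances by $3\pi$.
\end{lemma}

\begin{proof}
Let $[s,t]$ be the initial part of the interval in which $X$ advances by $2\pi$. Let $\nu>0$ be a small constant. If $k\ge\nu$ at some moment, then $G\ge\nu$. So assume $k<\nu$ on $[s,t]$.

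If $\int_s^tk\ge\nu$, one of the four quarter turns has $\int k\ge\nu/4$. At its end, the quarter circle ahead of the leading edge has been silent throughout that quarter turn. That time is $(1-e^{-\nu/4})$-ready, and Lemma~\ref{lem:step} gives a lower bound on $G$ within a further advance of $\ell$.

If $\int_s^tk<\nu$, the total replenishment $\iint k(1-q)$ is at most $2\pi\nu$. Total depletion exceeds it by $2\pi(k(t)-k(s))/\gamma\le2\pi\nu/\gamma$. So $q$ stays within $O(\nu)$ of $q(\cdot,s)$ in $L^1$. The mean over $Y$ of $\int_{-\pi/2}^{\pi/2}\cos y\,q(Y+y,s)\,dy$ is $2\bar q(s)\ge2R-2\nu/\gamma$. When $X$ passes a maximizing $Y$, we have $C\ge2R-O(\nu)\ge R$, provided $\nu$ was chosen small enough.
\end{proof}

\begin{lemma}\label{lem:return}
For each $\eta\in(0,\eta_0]$ there is $p_0>0$, and for each $p'\in(0,p_0]$ there is $T$, with the following property. If $G(0)\ge\eta$ and $P(0)\ge p'$, then $G(\tau)\ge2\eta$ and $P(\tau)\ge2p'$ for some $\tau\in[1,T]$.
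\end{lemma}

\begin{proof}
By (F2), time $1$ is $\delta_1$-ready and $\rho(1)\ge\delta_1$, where $\delta_1=b_*\eta$. Lemma~\ref{lem:step} gives a time $t_1$ with $X(t_1)-X(1)\in[\ell/3,\ell]$ and $G(t_1)\ge\omega(\delta_1)$. Then $t_1+1$ is $\delta_2$-ready, where $\delta_2=b_*\omega(\delta_1)$. Continue up to $t_n$, with $n=1+\lceil9\pi/\ell\rceil$. The number $\delta=\min_{j\le n}\delta_j$ is independent of $p'$ and of the solution. Since $X(t_n)-X(t_1)\ge3\pi$, Lemma~\ref{lem:lap} gives $\tau\in[t_1,t_n]$ with $G(\tau)\ge2\eta$.

Apart from a set of length at most $n$, the interval $[0,\tau]$ consists of at most $n$ intervals on which $q_+\ge\delta$ and (F1) applies. By \eqref{eq:P} and Cauchy--Schwarz on their union,
\[
\log\frac{P(\tau)}{P(0)}\ge\frac{\delta\,(\tau-n)_+^2}{nM}-\Lambda\tau .
\]
The left side is at most $\log(2/p')$, which bounds $\tau$ by some $T$. The right side is at least $\log2$ once $\tau\ge T_*$, where $T_*$ is independent of $p'$.

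It remains to treat $\tau<T_*$. In that case $\dot X\ge\ell/(3T_*)$ at some moment of $[1,t_1]$, and $\rho\ge\delta_1e^{-T_*}$ there. Using $P=\rho^2\dot X$ and \eqref{eq:P}, we find
\[
P(\tau)\ge\frac{\delta_1^2\,\ell}{3T_*}e^{-(\Lambda+2)T_*}=:2p_0 .\qedhere
\]
\end{proof}

\subsection{Return to the full model: proof of Theorem~\ref{thm:robust}}

We may assume $p\le2$. Initially $S_0\ge p/2$. Since $q\le1$, at least $p/4$ of synaptic resource lies in $0\le x-X\le\pi/2-p/4$, so $G\ge(p/4)\sin(p/4)$. Let $\eta$ be the smaller of this number and $\eta_0$. Take $p'=\min\{p,p_0\}$ and $T$ from Lemma~\ref{lem:return}.

The bound $\rho\le2$ holds for all time. Suppose the solution of \eqref{eq:model} has $G\ge\eta$ and $P\ge p'$ at time $t_0$. Let $(\hat z,\hat q)$ solve \eqref{eq:limit} with the same values at $t_0$, and set $d=|z-\hat z|+\|q-\hat q\|_1$. On $[t_0,t_0+T]$ we have $\hat\rho\ge p'e^{-T}$. By \eqref{eq:z}, $f=\hat\chi$ wherever $\hat\rho\,|\cos(x-\hat X)|>d+2\varepsilon$. Therefore
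\[
\|f-\hat\chi\|_1\le2\pi(d+2\varepsilon)/\hat\rho .
\]
Next, $\bar a=R-\bar q$, $\|a\|_1\le2\pi R$ and $\|q_t\|_1\le2\pi R(\beta+\gamma)$. The heat semigroup has $L^1$ norm $O(e^{-Dt})$ on functions of mean zero. Duhamel's formula thus gives
\[
\int_{t_0}^{t_0+T}\|a-\bar a\|_1\,dt=O(1/D)=O(\varepsilon).
\]
Subtracting the two systems and applying Gronwall's inequality yields $d=O(\varepsilon)$ on $[t_0,t_0+T]$. The constant is independent of $t_0$ and of the solution.

For small $\varepsilon$, it follows that on this interval
\[
\max_xu\ge\rho-\varepsilon>\theta,\qquad \dot X=\hat P/\hat\rho^2+O(\varepsilon)\ge p'e^{-\Lambda T}/8 .
\]
Moreover, $G$ and $P$ are Lipschitz functions of $(z,q)$ where $p'e^{-T}/2\le\rho\le2$. By Lemma~\ref{lem:return}, the inequalities $G\ge\eta$ and $P\ge p'$ hold again at some time in $[t_0+1,t_0+T]$. Induction from $t_0=0$ completes the proof. \qed

\section{Discussion}

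The model has two distinct resource costs. A stationary bump must saturate the silent part of the ring, which takes more than half of the total synaptic capacity. A moving bump reclaims what silent synapses have absorbed, and under weak depletion it needs only a budget slightly above $\theta$. By Theorem~\ref{thm:ext}, no other form of activity can persist on a budget even $0.3\%$ below $\theta$.

These results complement the stabilizing effect of diffusion reported in~\cite{Palmer} at $R=1$. When resources are scarce, diffusion instead removes stationary bumps. Take $\theta<R<1/2$ and $\beta$ small. For $D=0$ and $q+a\equiv R$, there is a stationary bump at every position, with $q=R$ outside it and $\gamma(R-c_0)(1-c_0)=\beta c_0$ inside. For any $D>0$ there is none, and Theorem~\ref{thm:hold} limits how long a position can be held.

Several questions remain open. We have not decided whether the infimum in \eqref{eq:main} equals $\theta$, although Proposition~\ref{prop:general} gives the exact constant for excitatory kernels. We have not proved that the traveling bumps are stable. Theorem~\ref{thm:robust} gives persistence from an open set only for small $\theta$ and large $D$, with no explicit constant and no claim of convergence to a wave. The least budget for robust persistence may therefore exceed $R_{\min}$. Finally, Lemma~\ref{lem:sink} relies on silent synapses releasing nothing. It would be useful to know how much spontaneous release is needed to restore stationary bumps at small budgets.

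\appendix
\section{The bound $\kappa<1.003$}\label{app:kappa}

For $y,y'\ge0$ we have $|\cos y-\cos y'|\le|y^2-y'^2|/2$. Hence
\[
\frac{hJ}2-\sin^2h=\frac12\int_0^h\!\!\int_0^h(\cos y-\cos y')^2\,dy\,dy'\le\frac{h^6}{45}.
\]
By concavity of the square root,
\[
m(h)\cos h\le\sin2h+\frac{h^6\cot h}{90}.
\]
On $(0,\pi/4]$ the function $h^6\cot h$ increases, since its logarithmic derivative is $6/h-2/\sin2h>0$. There the bound is at most $1+(\pi/4)^6/90<1.00261$.

For $h=\pi/4+s$ with $0\le s<\pi/4$, we have $\cot h\le1$ and
\[
\sin2h=1-2\sin^2s\le1-16s^2/\pi^2\le1-1.62s^2 .
\]
Taylor's theorem gives $h^6/90\le0.00261+0.02s+1.02s^2$. The bound is therefore at most $1.00261+0.02s-0.6s^2<1.0028$.

\end{document}
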